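# Universal computation and undecidability in the interaction of two reinforcement learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies Gutjahr's model of two agents who move alternately and learn responses to each other's moves by linear reinforcement, with nonnegative rewards and a fixed learning rate. We prove his conjecture that the memory matrices are constant in every ergodic steady state. Our main result is that, nevertheless, no algorithm can predict in general whether the agents reach a limit cycle. For every counter machine we construct rewards in $\{0,1\}$ under which, at any learning rate in $(0,1)$ and from suitable initial matrices, the stochastic learning process simulates the entire computation with probability arbitrarily close to one. The agents then reach a limit cycle if and only if the machine halts. The construction uses zero rewards and zero entries in the initial matrices, but no exact values of the nonzero parameters. It also yields universality for Cross learning in simultaneous-move games with many players, from open sets of completely mixed strategies.

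**Key words:** Counter machines, interaction dynamics, limit cycles, reinforcement learning, undecidability

## 1 Introduction

Linear reinforcement, as introduced by Bush and Mosteller [4] and Cross [6], is among the simplest models of learning: a rewarded action becomes more probable, and nothing else is remembered. Its classical theory is largely one of absorption. Under positive rewards, behavior eventually becomes deterministic (see Norman [13] and Börgers and Sarin [3]), although in related models this can take very long (Pemantle and Skyrms [14]).

Gutjahr [10] applied the rule to a dialogue between two agents. Each move is a response to the preceding move, a stimulus for the next one, and part of the consequence of the partner's last decision. Rewards are nonnegative, and zero rewards occur in his examples. He showed that, for positive rewards, a steady state with constant memory matrices consists of deterministic cycling. He also conjectured that no other type of steady state exists [10, footnote 3]. The underlying question is whether two such learners end up in a fixed routine, and whether this can be predicted from their rewards and initial dispositions.

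We answer this question for the full range of nonnegative rewards.

*1. Steady states.* The conjecture holds, when read as a statement on ergodic steady states. From any start, the expected total change of the memory matrices during $n$ moves is $O(\sqrt{n\log n})$.

*2. Universality.* The matrices need not converge. With suitable rewards and initial matrices, both containing zeros, the agents simulate any given counter machine. The probability of ever making an error can be made arbitrarily small.

*3. Undecidability.* There is one pair of reward arrays with entries 0 and 1 for which, at each learning rate, no algorithm can approximate the probability of reaching a limit cycle from the initial matrices.

The closest earlier result is due to Andrade, Frongillo and Piliouras [2], who proved that the replicator equation is Turing complete. Their simulation is deterministic, runs in continuous time, and starts from an exactly specified point of an invariant submanifold. In discrete time, they simulate only computations of bounded length, since approximation errors accumulate. Our result concerns a discrete-time stochastic learning process itself, with sampled actions and a fixed step size, over an infinite horizon. It tolerates perturbations of all nonzero parameters. We do not settle the question in [2] on the multiplicative weights algorithm.

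Several ideas have predecessors elsewhere. Gamarnik [8] used counter machines to prove undecidability for constrained random walks. Freivalds [7] compared counters through exponentially rare events. Soloveichik, Cook, Winfree and Bruck [15] simulated unbounded computations by stochastic reaction networks with small total error, and Chalcraft and Greene [5] computed with a single train that sets the switches it passes. The particular difficulty here is that the update rule is given, and every rewarded use of a stored probability changes it. Our proof of the conjecture uses a stochastic analogue of the conservation of volume, which is known for replicator equations [11] and for continuous-time learning in stochastic games (Geng et al. [9]).

Section 2 presents the model and the main results. Section 3 constructs the reward arrays, and Section 4 analyzes the resulting dynamics. Section 5 concludes. Proofs are collected in the Appendix.

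## 2 The Model and the Main Results

### 2.1 Formal Description

Let $V_1$ and $V_2$ be the finite, disjoint action sets of the agents. We regard the play as a walk $v_0,v_1,\dots$ that alternates between the two sides of $V=V_1\cup V_2$.

A *memory* $w$ assigns to each vertex $u$ a probability vector $w(u,\cdot)$ on the opposite side, called the *row* of $u$. From $u$, the walk moves to $v$ with the current probability $w(u,v)$. Each triple of successive actions carries a reward $r(u,v,v')\ge0$. Immediately after the moves $u\to v\to v'$, the row of $u$ is updated by

$$w(u,\cdot)\ \leftarrow\ (1-h)\,w(u,\cdot)+h\,e_v,\qquad h=\lambda\,r(u,v,v'). \tag{1}$$

Here $e_v$ is the unit vector of $v$, and the learning rate $\lambda>0$ satisfies $\lambda\max r<1$. The vertex $v_0$ is uniformly distributed on $V_2$, and no update is made for the very first move.

This is the model of [10]. The rows indexed by $V_2$ and $V_1$ form the memory matrices $X$ and $Y$, and $r$ combines the reward arrays $A$ and $B$. We say that the agents *settle* if the sequence of actions is eventually periodic.

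### 2.2 Steady States

Let $w_t$ be the memory just before the update for $(v_t,v_{t+1},v_{t+2})$. After the first move, $(v_t,v_{t+1},w_t)$ is a homogeneous Markov process. Observing it at every second move gives the processes of [10, Proposition 2.1]. A steady state is said there to be of *type (a)* if the distribution of the memory is a point mass. Mixtures of steady states are again steady states, so the conjecture that only this type occurs has to be read for the ergodic ones.

**Theorem 2.1.** For any nonnegative rewards and any admissible $\lambda$, there is a constant $K$ such that, for every initial state and all $n\ge10$,

$$\mathbb E\sum_{t<n}\|w_{t+1}-w_t\|_1\le K\sqrt{n\log n}.$$

In particular, in a steady state the memory almost surely never changes, and every ergodic steady state is of type (a). (Proof: see Appendix.)

### 2.3 Simulation and Undecidability

A *counter machine* has finitely many states, including an initial and a halting state, and finitely many counters with values in $\{0,1,2,\dots\}$. In each step, it observes its state and which counters are zero. It then changes its state and adds $-1$, $0$ or $1$ to each counter, never going below zero. The input is the vector of initial counter values. Counter machines can simulate Turing machines, and there is a counter machine whose set of halting inputs is undecidable (Minsky [12]).

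**Theorem 2.2.** From a counter machine $M$ one can compute action sets $V_1,V_2$, a set $\mathcal E$ of directed edges between them, a set $\mathcal T$ of triples, and actions $F_1\in V_1$, $F_2\in V_2$ with the following property.

Let an input, a number $\gamma\in(0,\frac12]$ and $\varepsilon>0$ be given. Then there is a nonempty set $\mathcal W$ of initial memories, open among the memories with support $\mathcal E$, such that whenever $w_0\in\mathcal W$ and

$$\gamma\le\lambda r\le1-\gamma\ \text{ on }\mathcal T,\qquad r=0\ \text{ outside }\mathcal T, \tag{2}$$

the following holds with probability at least $1-\varepsilon$:

(a) If $M$ halts on the input, the agents eventually play $F_1,F_2,F_1,F_2,\dots$ forever.

(b) If $M$ does not halt, the agents do not settle, and neither memory matrix converges.

For rational $\gamma$ and $\varepsilon$, a rational element of $\mathcal W$ can be computed from the data. (Proof: see Appendix.)

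Any rewards with support $\mathcal T$ and any admissible learning rate satisfy (2) for some $\gamma$. Thus the machine is encoded only in the pattern of zeros.

**Corollary 2.1.** There are fixed reward arrays with entries in $\{0,1\}$ such that, for every $\lambda\in(0,1)$ and every $\delta<\frac12$, no algorithm computes the probability of settling to within $\delta$ for all rational initial memories (zero entries being allowed). (Proof: see Appendix.)

**Remark.** Zero rewards are necessary for this conclusion. Suppose that all rewards are positive, and select at any time a most likely response in each row. Every use of a selected response reduces the probability of its alternatives by a factor bounded away from one. Hence the conditional probability that only selected responses are used from then on is bounded away from zero. By Lévy's zero–one law, the agents settle almost surely. This is the classical absorption argument (cf. [13]).

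The construction also applies to *Cross learning* in a normal-form game, as in [3] but with more players. There, all players draw their actions simultaneously, and each applies (1) to his mixed strategy, with $h$ equal to $\lambda$ times his payoff.

**Corollary 2.2.** From a counter machine $M$ one can compute a finite normal-form game with payoffs in $\{0,1\}$, and a designated action of one player, with the following property. For every input, $\lambda\in(0,1)$ and $\varepsilon>0$, there is a nonempty open set of completely mixed initial profiles from which, with probability at least $1-\varepsilon$, the weight of the designated action under Cross learning tends to one if $M$ halts, and stays below $\varepsilon$ forever otherwise. The number of players depends on $M$. (Proof: see Appendix.)

## 3 Construction of the Reward Arrays

Put $q=1-\gamma$. We call an update with $h>0$ a *reinforcement* of the edge $u\to v$. By (2), it multiplies the other entries of the row by a factor in $[\gamma,q]$ and leaves the reinforced edge with probability at least $\gamma$.

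**Example 3.1.** Consider a row with two edges and rewards in $\{0,1\}$. After $D$ reinforcements of the first edge, the second has probability of order $(1-\lambda)^D$. Suppose that from now on only the second edge is rewarded. The row stays unchanged until that edge is tried, which takes about $(1-\lambda)^{-D}$ visits. In the meantime, another row can collect that many reinforcements. So a number stored in one row can be passed on to another in exponentiated form. We shall represent counter values by numbers of such exponentiations.

The set $\mathcal E$ consists of the edges listed below, and $\mathcal T$ of the triples declared to be rewarded. The construction has a *clock* and a *data part*. Together they execute a cyclic program of $P\ge2$ instructions.

### 3.1 The Clock

The clock has vertices $H_k\in V_1$, indexed modulo 3, and $U_k\in V_2$, indexed modulo $3P$. Its edges are given in Table 1, where $k$ runs through the residues modulo $3P$. The vertex $S\in V_2$ is the entrance to the data part.

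| edge | name | rewarded if and only if the next move |
|---|---|---|
| $H_k\to U_k$ | | is the on-edge of $U_k$ |
| $U_k\to H_{k-1}$ | on-edge | goes to $U_{k-1}$ |
| $U_k\to H_{k-2}$ | off-edge | does not go to $U_{k-2}$ |
| $H_0\to S$ | | (never rewarded) |

*Table 1.* The clock.

As we shall see, the clock uses the edge to $S$ only during certain time intervals, the *ticks* $n=1,2,\dots$. Each excursion through $S$ is called a *probe*. Probes return to the clock at $H_1$ or $H_2$.

During tick $n$, the vertex $H_1$ always moves to $U_{3n-2}$, and $H_2$ to $U_{3n-1}$. The reward of an edge into $H_1$ or $H_2$ can therefore depend on the *phase* $n \bmod P$. Formally, an edge $u\to H_1$ is *rewarded in phase $p$* if $(u,H_1,U_{3p-2})\in\mathcal T$. For an edge $u\to H_2$, the corresponding triple is $(u,H_2,U_{3p-1})$.

### 3.2 Bits, Registers and Valves

A *bit* is a vertex in $V_2$ with a *0-edge* to $H_1$ and a *1-edge* to $H_2$. Both are rewarded in every phase, with the exceptions in Table 2.

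A *register* consists of two bits $Z_0,Z_2$ and four *cells* $C_0,C_2\in V_1$ and $C_1,C_3\in V_2$, indexed modulo 4. Each cell has two edges:

- The *back edge* $C_k\to C_{k-1}$ is rewarded if and only if the next move is the back edge of $C_{k-1}$.
- For even $k$, the *rest edge* leads to $Z_k$ and is rewarded if and only if $Z_k$ then takes its 1-edge. For odd $k$, it leads to $H_1$ and is rewarded in every phase, with the exceptions in Table 2.

Between ticks, three cells of a register will strongly prefer their rest edges. The remaining cell, the *token*, will prefer its back edge. The small probability of the token's rest edge is the content of the register. Each counter of $M$ gets two registers, marked $+$ and $-$.

A *valve* has a *main edge* and a *leak edge*. The leak edge is never rewarded. While the main edge is being rewarded, the leak probability decays geometrically and the valve is effectively closed. Otherwise the leak probability stays constant, so sufficiently many visits produce many leaks. We use three kinds:

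- The *phase valve* of instruction $p$ lies in $V_2$. Its main edge leads to $H_1$ and is rewarded in every phase except $p$.
- A *guard valve* for a bit $g$ lies in $V_1$. Its main edge leads to $g$ and is rewarded if and only if $g$ takes its 0-edge.
- The *race valve* of a counter lies in $V_1$. Its main edge leads to $Z_0^-$ and is rewarded if and only if this bit takes its 1-edge. Its leak edge leads to $Z_0^+$.

A *junction* is a vertex whose edges are never rewarded. The vertex $S$ is a junction with an edge to each of the $P$ phase valves. Whenever an edge that is never rewarded would join two vertices of the same side, we subdivide it by a junction with one outgoing edge. These subdivisions will not be mentioned again.

Finally, $F_1\to F_2$ and $F_2\to F_1$ are edges that are always rewarded. The vertex $F_2$ also has an *exit edge* to $H_1$, which is never rewarded.

### 3.3 The Program

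Each instruction has a *target*, as listed in Table 2. The leak edge of its phase valve leads to this target. An instruction may also carry a guard "if $g$", where the bit $g$ is not the target. In that case, the leak edge leads to a separate guard valve for $g$, whose leak edge leads to the target.

| instruction | target | not rewarded in this phase |
|---|---|---|
| $b:=d$, with $d\in\{0,1\}$ | the bit $b$ | the $(1-d)$-edge of $b$ |
| shift $k$, for a register | $C_k$ | the rest edge of $C_k$, if $k$ is odd |
| weigh, for a counter | a junction in $V_2$ with edges to $C_0^+$ and $C_0^-$ | |
| race, for a counter | its race valve | the 0-edges of $Z_0^+$ and $Z_0^-$ |
| stop | $F_2$ | |

*Table 2.* The instructions.

Their intended meaning is as follows. Each token has an integer *level*. Shift $k$ passes the token from $C_{k-1}$ to $C_k$ and raises its level by one. A weigh followed by a race sets $Z_0^+$ to 1 if and only if the level $l^+$ of the $+$ register exceeds the level $l^-$ of the $-$ register.

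At the beginning of each pass through the program, all tokens are at the cells $C_0$, and a counter value $c$ is represented by

$$l^+-l^-=4c-2. \tag{3}$$

Thus the two levels are never equal, and $c>0$ if and only if $l^+>l^-$. The state of $M$ is stored in bits. One pass performs one step of $M$:

(i) For each counter, execute $Z_0^+:=0$; $Z_0^-:=0$; weigh; race.

(ii) From the state bits and the bits $Z_0^+$, compute in separate bits the next state, a halting flag, and one flag per register. The flag of a $+$ register indicates an increment, and that of a $-$ register a decrement. Then copy the next state into the state bits. Assignments suffice for all this: "$b:=1$; if $g$ then $b:=0$; if $g'$ then $b:=0$" is a NOR gate, and "$b:=0$; if $g$ then $b:=1$" copies a bit.

(iii) For each register, execute

$$Z_0:=1;\ \ Z_2:=0;\ \ \text{shift }1;\ \ \text{shift }2;\ \ Z_0:=0;\ \ Z_2:=1;\ \ \text{shift }3;\ \ \text{shift }0,$$

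with the four shifts guarded by the flag of the register. If the flag is set, this raises the level by four, in accordance with (3).

(iv) If the halting flag is set, stop.

The assignments in (iii) ensure the following property:

$$\text{during shift }k,\text{ the rest edges of }C_{k-1}\text{ and }C_{k-2}\text{ are rewarded, and that of }C_k\text{ is not.} \tag{4}$$

## 4 Dynamics of the Construction

Let $m$ be a large integer. The constants in $O(\cdot)$ and the required size of $m$ depend only on $M$ and $\gamma$, and can be computed from them.

### 4.1 Initial Memories

For the analysis, we give every vertex except the junctions a distinguished edge, its *pointer*. The total probability of its other edges is its *defect*. The *value* of a bit is the label of its pointer.

Put $\alpha_0=q^{-m}$, $\beta_0=2\alpha_0$ and

$$\alpha_{l+1}=q^{-\sqrt{\alpha_l}},\qquad \beta_{l+1}=2\gamma^{-\beta_l^2}.$$

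A token with defect $\delta$ has *level* $l$ if $\alpha_l<1/\delta<\beta_l$. For large $m$, these intervals are nonempty and far apart:

$$\alpha_{l+1}\ge\beta_l^5. \tag{5}$$

Indeed, (5) is clear for $l=0$, and it implies $\alpha_{l+2}\ge q^{-\beta_l^{5/2}}\ge32\gamma^{-5\beta_l^2}=\beta_{l+1}^5$.

The clock is in *position $k$* if $H_k,H_{k-1},H_{k-2}$ point to $U_{k-3},U_{k-1},U_{k-2}$, respectively, the vertices $U_{k-1}$ and $U_{k-2}$ point to their on-edges, and all other $U_j$ point to their off-edges.

Initially, the clock is in position 3. The state bits encode the initial state of $M$, and all other bits have value 0. The cells $C_0$ point to their back edges, the other cells to their rest edges, the valves to their main edges, and $F_2$ to its exit edge. Let $\mathcal W$ be the set of memories with support $\mathcal E$ that satisfy the following conditions.

(A) All defects are smaller than $q^m$, and both edges of each weighing junction have probability greater than $1/3$.

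(B) For a counter with input value $c$, the levels are $l^+=4c$ and $l^-=2$.

(C) $w(H_0,S)<q^m\,w(H_0,U_{3j})$ for all $j$.

(D) For some integer $N_0>m$, all edges leaving data vertices have probability greater than $\gamma^{N_0-1}$, and the on-edge of $U_3$ has probability smaller than $q^m\gamma^{40N_0}\,w(H_0,S)$.

All conditions are strict inequalities, so $\mathcal W$ is relatively open. A rational element is found by choosing first the data rows, then $N_0$, then the row of $H_0$, and then the remaining clock rows.

### 4.2 The Pinned Process

We compare the learning process with a *pinned process*. In it, certain vertices are *pinned*, which means that they are forced to follow their pointers. The other vertices are *free* and choose at random as usual. All rows are updated by (1).

Until the walk first reaches $H_0$, all vertices except the junctions are pinned. This opening visits no vertex twice, reinforces only pointers, and leaves the tokens unchanged. Then follow steps $k=3,4,\dots$. Step $k$ starts at $H_k$, with the clock in position $k$, and has two stages.

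*Search.* The only free clock vertices are $H_k$ and $U_k$. Apart from probes, the walk runs through loops of the two forms

$$H_k\to U_j\xrightarrow{\text{off}}H_{k-2}\to U_{k-2}\to H_k\qquad(j\equiv k \bmod 3),$$

$$H_k\to U_k\xrightarrow{\text{on}}H_{k-1}\to U_{k-1}\to H_{k-2}\to U_{k-2}\to H_k.$$

The first form leaves both free rows unchanged. The second reinforces $H_k\to U_k$ and the on-edge of $U_k$. After $m+k$ loops of the second form, these two edges become the pointers.

*Release.* The only free clock vertex is $U_{k-2}$. Its on-edge is no longer rewarded, but its off-edge is. After $m+k$ off-moves, the off-edge becomes its pointer. The walk proceeds to $H_{k+1}=H_{k-2}$, and the clock is in position $k+1$.

*Tick $n$* is the part of search $3n$ before the first on-move of $U_{3n}$. In the remainder of this search, a choice of the edge $H_0\to S$ is replaced by the pointer of $H_0$.

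During a tick, the rows of $H_0$ and $U_{3n}$ are constant. We may therefore draw their choices in advance, independently of the choices in the data part. This determines the number $N_n$ of probes that tick $n$ contains if all probes return.

Tick $n$ executes the instruction of phase $n\bmod P$. The instruction is *active* if it has no guard or its guard bit has value 1. The junctions and the phase valve of the instruction are free. If the instruction is active, its guard valve and the vertices listed in Table 3 are free as well. All other data vertices are pinned. Put

$$\sigma_n=\gamma^{N_0+\dots+N_{n-1}}.$$

| active instruction | free vertices | required effect of tick $n$ |
|---|---|---|
| $b:=d$ | $b$ | $b$ has value $d$ and defect $\le q^{m+n}$. |
| shift $k$ | $C_k$, $C_{k-1}$ | $C_k$ is the token, with level raised by one. $C_{k-1}$ points to its rest edge, with defect $\le q^{m+n}$. |
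| weigh | both tokens | For some $\eta\le\sigma_n$, the bit $Z_0$ of the register with the higher level has defect $\ge\eta^2$, and the other bit $Z_0$ has defect $\le\eta^{10}$. |
| race | race valve, $Z_0^+$, $Z_0^-$ | $Z_0^-$ has value 1 and defect $\le q^{m+n}$. The same holds for $Z_0^+$ if $l^+>l^-$; otherwise its row and value are unchanged. |
| stop | $F_2$ | A probe stays in $\{F_1,F_2\}$ forever. |

*Table 3.* Required effects. At the end of a tick, the pointers are reset as indicated.

Tick $n$ *fails* if it does not have the required effect, or if it violates

$$N_n\ge\gamma^{-40N_{n-1}}. \tag{6}$$

We end the pinned process after the first failed tick. Up to that point, the pointers and levels follow the program exactly.

### 4.3 Basic Estimates

**Proposition 4.1.** The probability that the pinned process reaches a tick violating (6) is $O(q^{m/2})$. (Proof: see Appendix.)

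Except in an active stop, a probe visits each data vertex at most once. By (D), every edge leaving a data vertex therefore has probability at least $\sigma_n$ at the beginning of tick $n$. If (6) holds up to tick $n$, then $N_0+\dots+N_{n-1}\le2N_{n-1}$, and hence

$$N_n\ge\sigma_n^{-20},\qquad \sigma_n\le\gamma^{m+n}. \tag{7}$$

So each tick supplies enough probes to try even the rarest edges needed by its instruction many times.

**Proposition 4.2.** Condition on a history without failure before tick $n$, and on a value of $N_n$ satisfying (6). Then tick $n$ fails with probability $O(q^{m+n})$, plus $O(\alpha_l^{-1/2})$ if it shifts a token of level $l$. (Proof: see Appendix.)

It remains to remove the pinning. A pinned vertex is visited extremely often, but its visits keep reinforcing its pointer. Its chances of deviating are therefore summable.

**Proposition 4.3.** The learning process and the pinned process can be coupled such that, with probability $1-O(mq^m)$, they agree for as long as the pinned process runs. (Proof: see Appendix.)

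## 5 Conclusions

In the steady states of two stimulus–response learners, nothing is learned any more, as Gutjahr conjectured. This does not make the long run predictable. When rewards and initial response probabilities may vanish, the agents can carry out arbitrary computations, and no general algorithm can approximate their probability of reaching a limit cycle.

The result concerns the model as a whole and says little about typical interactions. The action sets are large, the initial matrices are specially chosen, and the duration of the simulation grows at least like a tower of exponentials.

Three questions remain open. Does Theorem 2.2 extend to strictly positive initial matrices, or even uniform ones? Can the rewards be derived from a payoff bimatrix as in [10, Subsection 2.2]? Do two players suffice in Corollary 2.2?

## APPENDIX

**Proof of Theorem 2.1.** By starting one move later, we may ignore the exception for the first move. Fix $(v_0,v_1,w_0)$. The letter $K$ denotes constants depending only on the action sets and on $\kappa=1-\lambda\max r>0$.

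Write $|\cdot|^2$ for the sum of the squared entries of a row or a memory. For a row $p$, put $s(p,v)=p(v)-|p|^2$, so that $|s|\le1$ and $\sum_vp(v)s(p,v)=0$. Let

$$s_t=s\big(w_{t+1}(v_t,\cdot),v_{t+1}\big).$$

We first show that, for $0<\theta\le\frac12$ and $n\ge10$,

$$\Phi:=\mathbb E\prod_{t<n}(1+\theta s_t)\le n^K. \tag{8}$$

*A subinvariant measure.* Let $\mu$ be the measure on strictly positive memories with Lebesgue density $1/\prod_{u,v}w(u,v)$. Fix a triple $(u,v,v')$, and let $w'$ result from $w$ by (1). Use the entries $w(u,z)$, $z\ne v$, as coordinates for row $u$. In this row, the measure $w(u,v)\,\mu(dw)$ is, up to a constant factor, $\prod_{z\ne v}dw(u,z)/w(u,z)$. The update multiplies these coordinates by $1-h$. This scaling preserves the measure and maps the simplex into itself. Hence, for $f\ge0$,

$$\int f(w')\,w(u,v)\,\mu(dw)\le\int f(w)\,w(u,v)\,\mu(dw). \tag{9}$$

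Define a stochastic matrix by $\tilde w(u,v)=w(u,v)\big(1+\theta s(w(u,\cdot),v)\big)$. Let $\tau_u(w)$ be the sum, over all spanning trees directed towards $u$, of the product of $\tilde w$ over the edges of the tree. The Markov chain tree theorem (see [1]) states that

$$\sum_u\tau_u(w)\,\tilde w(u,v)=\tau_v(w).$$

Since no edge of such a tree leaves $u$, the number $\tau_u$ does not depend on row $u$.

On the states $(u,v,w)$, consider the measure $\nu=\tau_u(w)\,w(u,v)\,\mu(dw)$ and the operator

$$Lf(u,v,w)=\sum_{v'}w(v,v')\,\big(1+\theta s(w'(u,\cdot),v)\big)\,f(v,v',w').$$

Then $\Phi=L^n1(v_0,v_1,w_0)$. The update of row $u$ changes neither $\tau_u$ nor $w(v,v')$. So (9) and the tree theorem give, for $f\ge0$,

$$\int Lf\,d\nu\le\sum_{u,v,v'}\int\tau_u(w)\,\tilde w(u,v)\,w(v,v')\,f(v,v',w)\,\mu(dw)=\int f\,d\nu. \tag{10}$$

*Passing to a single initial state.* Let $B$ be the set of states $\big(v_0,v_1,(1-\frac1n)w_0+\frac1ny\big)$, where $y$ ranges over the memories with all entries at least $1/(2|V|)$. On $B$, all entries of $w$ and $\tilde w$ are at least $1/(4|V|n)$. The Lebesgue volume of $B$ is a constant times a fixed power of $1/n$. Therefore $\nu(B)\ge n^{-K}$.

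Along a fixed sequence of actions, the updates are affine maps. A start in $B$ thus leads to the memories $(1-\frac1n)w_t+\frac1ny_t$, where $y_t$ is the memory obtained from $y$ along the same sequence. Compared with the start $w_0$, each transition probability is at least $1-1/n$ times as large. Each $s_t$ changes by at most $3/n$, so each factor $1+\theta s_t$ is at least $1-3/n$ times as large. After $n$ updates, all entries are at least $\kappa^n/(2|V|n)$.

Let $f$ be the indicator function of this last condition. Then $L^nf\ge\Phi/K$ on $B$. Moreover $\int f\,d\nu\le n^K$, since $\tau_u$ is bounded, some entry of each row is at least $1/|V|$, and integrating $dx/x$ over each of the other entries gives $O(n)$. Applying (10) $n$ times yields $\nu(B)\,\Phi/K\le\int f\,d\nu$, which proves (8).

*Conclusion.* Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, Jensen's inequality and (8) give

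$$\theta\,\mathbb E\sum_{t<n}s_t\le\theta^2n+K\log n.$$

By (1),

$$s_t=\tfrac12\|w_{t+1}-w_t\|_1+s\big(w_t(v_t,\cdot),v_{t+1}\big)-\big(|w_{t+1}|^2-|w_t|^2\big).$$

For $t\ge1$, the middle term has mean zero, because $v_{t+1}$ is drawn from $w_{t-1}(v_t,\cdot)=w_t(v_t,\cdot)$. The last term telescopes to a sum of absolute value at most $|V|$. Taking $\theta=\sqrt{(\log n)/n}$ proves the asserted bound.

In a steady state, the expected total change per round is constant, so it must be zero. The memory is then an invariant random variable, and under an ergodic law it is almost surely constant. □

**Proof of Proposition 4.1.** Let $\rho_n=w(H_0,S)/w(H_0,U_{3n})$ during tick $n$. For a fixed edge $H_0\to U_{3j}$, this ratio is initially below $q^m$ by (C). It is multiplied by at most $q$ whenever that edge is reinforced, and is unchanged otherwise. For $n>P$, the edge to $U_{3n}$ received $m+3(n-P)$ reinforcements in search $3(n-P)$. Hence, for all $n$,

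$$\rho_n\le\min\{q^m,\ q^{m+3n-3P}\}. \tag{11}$$

Let $\delta_n$ be the probability of the on-edge of $U_{3n}$ during tick $n$. Among the departures from $H_0$ that start a probe or end the tick, each ends the tick with probability at most $\delta_n/\rho_n$. Thus, conditionally on the past,

$$\Pr(N_n<x)\le2x\,\delta_n/\rho_n\qquad(x\ge1). \tag{12}$$

By (D), tick 1 violates (6) with probability at most $2q^m$.

Now let $n\ge2$ and write $\rho=\rho_n$. The ratio had the same value during tick $n-1$, because in between the only reinforced edge of $H_0$ is the one to $U_{3n-3}$. Consider the departures to $S$ or $U_{3n}$ in tick $n-1$, continued to an infinite independent sequence. Each goes to $S$ with probability at most $\rho$.

The maximal inequality for averages of independent, identically distributed variables $\xi_i\ge0$ states that $\Pr\big(\sup_j(\xi_1+\dots+\xi_j)/j\ge x\big)\le\mathbb E\xi_1/x$. So, except with probability $2\sqrt\rho$, the fraction of departures to $S$ always stays below $\sqrt\rho/2$. In that case, $U_{3n}$ is visited at least $N_{n-1}/\sqrt\rho$ times in tick $n-1$. Every such visit reinforces its off-edge, whence $\delta_n\le q^{N_{n-1}/\sqrt\rho}$.

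If tick $n$ is reached, then $N_{n-1}\ge1$. By (12), the conditional probability of violating (6) is then at most

$$\frac2\rho\Big(\gamma^{-40}q^{1/\sqrt\rho}\Big)^{N_{n-1}}\le\sqrt\rho$$

for large $m$. By (11), the sum of $3\sqrt{\rho_n}$ over $n$ is $O(q^{m/2})$. □

The next two proofs use three elementary facts.

(F1) Suppose that a vertex has defect $\delta$, that only its pointer is reinforced, and that each visit reinforces it with conditional probability at least $\theta$. Then the expected sum of its defects over all visits is at most $\delta/(\theta\gamma)$. Indeed, each visit multiplies the expected defect by at most $1-\theta\gamma$.

(F2) Suppose that a vertex has two edges. One has probability $\delta$ and is reinforced at every use, and the other is never reinforced. Then the expected number of uses of the other edge is at most $1/\delta+\gamma^{-2}$. Indeed, the expected number is below $1/\delta$ before the first reinforcement, and at most $q^j/\gamma$ between the $j$th reinforcement and the next.

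(F3) If each of $N$ trials succeeds with conditional probability at least $p$, then at least $Np/2$ trials succeed, except with probability $4/(Np)$. This follows by comparison with a binomial variable and Chebyshev's inequality.

**Proof of Proposition 4.2.** An inactive instruction has no required effect, so assume that the instruction is active. Write $\sigma=\sigma_n$. The phase valve and the guard valve of the instruction are not reinforced during the tick. Hence the probes reach the target independently, with a constant probability of at least $\sigma^3$. By (7) and (F3):

(∗) An event that has conditional probability at least $\sigma^5$ in each probe occurs at least $\sigma^{-2}$ times, except with probability $O(\sigma)$.

Note that $\sigma\le q^{m+n}$ and $\sigma^{-2}\ge m+n$.

*Assignment.* The $d$-edge of $b$ is reinforced at every use, and the other edge is never reinforced. So the probability of the $d$-edge stays at least $\sigma$. By (∗), it receives at least $m+n$ reinforcements.

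*Shift $k$.* The cell $C_{k-2}$ is pinned to its rest edge, so the back edge of the old token $C_{k-1}$ is not reinforced. By (4), the rest edge of $C_{k-1}$ is reinforced at every use, and that of $C_k$ is never reinforced. In each probe, a rest move of $C_{k-1}$ therefore has probability at least $\sigma^5$. By (∗), this cell obtains the required defect.

Let $1/W$ be the defect of the old token at the beginning of the tick, so that $\alpha_l<W<\beta_l$. Let $D$ be the number of its back moves during the tick. The probability that its first rest move is preceded by fewer than $\sqrt W$ back moves is at most $2/\sqrt W$. By (F2) and Markov's inequality, $\Pr(D>W^2)=O(1/W)$. Outside these exceptions,

$$\sqrt W\le D\le W^2.$$

All visits to $C_{k-1}$ come from $C_k$. So the back edge of $C_k$ is reinforced exactly $D$ times. The rest edge of $C_k$ began the tick with probability at least $\frac12$, and it ends with a probability in $[\gamma^D/2,\ q^D]$. The reciprocal of this probability lies strictly between $\alpha_{l+1}$ and $\beta_{l+1}$, as required.

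*Weigh.* In both registers, $C_3$ is pinned to its rest edge and $Z_0$ to its 0-edge. Thus neither token is reinforced. Let $\delta$ and $\delta'$ be the defects of the tokens with the higher and the lower level, respectively. By (5), $\delta\le(\delta')^5\le q^{4m}\delta'$.

Let $J$ and $J'$ be the numbers of visits to the corresponding bits $Z_0$. They are binomial variables with means at least $\sigma^{-16}$, and $\mathbb EJ\le2q^{4m}\,\mathbb EJ'$ by (A). Except with probability $O(\sigma)$, both lie within a factor of two of their means. For large $m$, the number $\eta=\gamma^J$ then satisfies $\eta\le\sigma$ and $q^{J'}\le\eta^{10}$.

Every visit to one of these bits reinforces its 0-edge. So the first bit ends with defect at least $\sigma\gamma^J\ge\eta^2$, and the second with defect at most $q^{J'}\le\eta^{10}$.

*Race.* Let $\eta\le\sigma_{n-1}\le\gamma^{m+n-1}$ be the number supplied by the preceding weigh. The race valve was not visited in that tick, so its leak probability is initially between $\eta$ and $\frac12$. For both bits, only the 1-edge is rewarded. By (∗), $Z_0^-$ makes at least $m+n$ moves along its 1-edge, as required. Before the first of them, its row and the row of the valve are unchanged.

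Suppose that $l^+>l^-$. Consider the first $\lceil\eta^{-6}\rceil$ visits to the valve, continuing the probes beyond the end of the tick if necessary. Except with probability $2\eta^4$, the bit $Z_0^-$ does not use its 1-edge during these visits. As long as it has not done so, each visit produces a 1-move of $Z_0^+$ with probability at least $\eta^3$. By (F3), there are at least $1/\eta\ge m+n$ such moves, except with probability $O(\eta^3)$. Since $Z_0^-$ does use its 1-edge within the tick, all these visits belong to the tick.

Suppose that $l^+<l^-$. Before the first 1-move of $Z_0^-$, the expected number of leaks is at most $\eta^{-2}$. Afterwards, each visit reinforces the main edge of the valve with probability at least $\gamma/2$. By (F1), the expected number of further leaks is at most $2\gamma^{-2}$. Hence $Z_0^+$ uses its 1-edge with probability at most $\eta^{10}(\eta^{-2}+2\gamma^{-2})$. If it does not, its row is unchanged.

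*Stop.* Draw in advance, for all $N_n$ probes, the choices that decide whether they reach $F_2$. By (∗), at least $\sigma^{-2}$ probes are destined for $F_2$. By (F2) and Markov's inequality, the exit edge is used $\sigma^{-2}$ or more times only with probability $O(\sigma)$. Otherwise, one of the probes never leaves $\{F_1,F_2\}$. □

**Proof of Proposition 4.3.** Use the same random choices in both processes. They separate only when the pinned process overrides a choice. The probability of this is at most the expected sum, over the moves of the pinned process, of the conditional probabilities of an override. At a pinned vertex, this conditional probability is the defect. The opening contributes at most $|V|q^m$.

*The clock.* Every pointer of the clock is reset at least once in any $3P$ consecutive steps. A reset in step $k$ leaves a defect of at most $q^{m+k}$, and defects do not grow while a vertex is pinned. So all pinned clock vertices have defect $O(q^{m+k})$ throughout step $k$. The same bound holds for $w(H_0,S)$, and for the defect of $H_k$ at the beginning of the step.

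Consider search $k$ before the first on-move of $U_k$. By Table 1, every visit to a pinned clock vertex other than $U_{k-2}$ reinforces its pointer. This includes the visits made by returning probes. The pointer of $U_{k-2}$ is reinforced whenever $H_k$ moves on to $U_{k-3}$, which has probability at least $\frac12$.

In the release, before the first off-move of $U_{k-2}$, every visit to a pinned vertex reinforces its pointer, except for the last visit to $H_{k-2}$. By (F1), these two waiting periods contribute $O(q^{m+k})$, however long they last.

After the first on-move in the search, each departure from $H_k$ produces another one with probability at least $\gamma^2$. After the first off-move in the release, each visit to $U_{k-2}$ produces another one with probability at least $\gamma$. So the remaining parts of step $k$ have expected length $O(m+k)$. In total, the clock contributes

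$$\sum_kO\big((m+k)\,q^{m+k}\big)=O(mq^m).$$

*The data part.* After the opening, every visit to a pinned data vertex reinforces its pointer:

- A pinned phase valve is visited only outside its own phase.
- A pinned guard valve is visited only when its guard bit is pinned to the value 0.
- A bit with an unrewarded edge is either free or not visited.
- The only pinned cells that are visited are $C_{k-2}$ in shift $k$ and the cells $C_3$ in a weigh. Their rest edges are then rewarded.
- Tokens, race valves and $F_2$ are visited only when they are free.

The defect of a valve never increases. Its pinned visits therefore contribute at most $q^m/\gamma$ over the entire run. A bit or resting cell whose row was changed while it was free in a successful tick $n$ leaves that tick with defect at most $q^{m+n}$. Its pinned visits up to the next such change contribute at most $q^{m+n}/\gamma$. Before the first such change, the bound is $q^m/\gamma$. Summing over $n$ and over the vertices gives $O(q^m)$. □

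**Proof of Theorem 2.2.** Take the construction of Section 3 and the set $\mathcal W$ of Subsection 4.1. Each register passes through each level at most once, and $\sum_l\alpha_l^{-1/2}=O(q^{m/2})$ by (5). By Propositions 4.1–4.3, with probability $1-O(q^{m/2})$, no tick fails and the learning process coincides with the pinned process. Choose $m$ so that this probability is at least $1-\varepsilon$. On this event, the program is executed correctly, and each pass performs one step of $M$.

If $M$ halts, a stop instruction becomes active, which gives (a).

Otherwise, all probes return, and almost surely every clock step ends. The probabilities of the edge $H_0\to U_0$ and of the on-edge of $U_0$ then both have lower limit 0 and upper limit 1. So neither memory matrix converges. The on-edge of $U_0$ is used infinitely often, but never within a tick, and the lengths of the ticks tend to infinity. Hence the play is not eventually periodic. This proves (b).

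The choice of $m$ and the construction of a rational element of $\mathcal W$ are effective. □

**Proof of Corollary 2.1.** Take a counter machine whose set of halting inputs is undecidable, and let $r$ be the indicator function of $\mathcal T$. Fix rational numbers $0<\gamma\le\min\{\lambda,1-\lambda\}$ and $0<\varepsilon<\frac12-\delta$. From an input, Theorem 2.2 computes an initial memory whose probability of settling is at least $1-\varepsilon$ if the machine halts, and at most $\varepsilon$ otherwise. An approximation to within $\delta$ would distinguish the two cases. □

**Proof of Corollary 2.2.** Let $M$ idle forever once it is in its halting state. Omit $F_1$ and $F_2$, and replace the stop instruction by $b^*:=1$ with the same guard, where $b^*$ is a new bit of initial value 0. The 1-edge of $b^*$ is the designated action.

The players are the vertices, and the actions of a player are his outgoing edges in $\mathcal E$. For an action profile, let $\varphi(u)$ be the successor chosen by $u$. Follow $\varphi$ from $H_0$ until a vertex repeats. A player $u$ on this path receives payoff 1 if $(u,\varphi(u),\varphi(\varphi(u)))\in\mathcal T$. All other payoffs are 0. With $\gamma=\min\{\lambda,1-\lambda\}$, the set $\mathcal W$ is now an open set of completely mixed profiles.

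Choices of players off the path have no effect. The choices on the path can be revealed one after another, and they are independent draws from the current rows. Define the pinned process by the schedule of Subsection 4.2, without the opening, and with stages changing between rounds.

In each round of search $k$, the path contains exactly one departure from $H_k$, followed by a loop or probe of the kind considered before. In each round of the release, it contains exactly one move of $U_{k-2}$. Only two things differ from the alternating model:

- The initial segment from $H_0$ may add visits to $H_{k-1},U_{k-1}$ in a search, or to $H_k,U_k$ in a release. These vertices are pinned, and each added visit reinforces their pointers.
- In a search, the reward of $U_{k-2}$ is decided by the choice of $H_k$ in the same round. Before the first on-move of $U_k$, it is still positive with conditional probability at least $\frac12$.

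Thus (F1) applies as before, and the free rows follow the same rules as before. The proofs of Propositions 4.1–4.3 remain valid, and for large $m$ the program is executed correctly with probability at least $1-\varepsilon$.

If $M$ halts, the assignment $b^*:=1$ is active in every later pass. By Table 3, the weight of the designated action tends to one. Otherwise, $b^*$ never lies on the path, and this weight keeps its initial value, which is below $q^m<\varepsilon$. □
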